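\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm}

\def\E{{\sf E}}
\def\P{{\sf P}}
\def\Z{\mathbb{Z}}
\def\one{{\bf 1}}
\def\Loss{\mathcal{L}}
\def\Dir{\mathcal{D}}
\def\ta{\tilde{a}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{Limiting Hit Probabilities of a Rank-Progress\\
Content Cache with Complete Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Between Least Recently Used (LRU) caching and Incremental Rank Progress
(IRP, also called CLIMB or transposition) lie the rules that advance a
queried object by $k$ ranks ($k$RP, or move-ahead-$k$). No closed form is
known for their invariant distributions. We find their hit probabilities
for fixed $k$ as the number of objects $N$ grows, assuming that all objects
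are ranked, queries are independent, and popularity is Zipf or smooth and
strictly decreasing. For all but a vanishing fraction of the objects, the
stationary rank is asymptotically Gaussian. Under Zipf exponent $\alpha$,
it is centered at $n$ for object $n$, with variance $(k+1)n/(2\alpha)$.
For smooth popularity or $\alpha<1$, the mean rank of a queried object
exceeds its optimal value by exactly $(k+1)/4$ in the limit. Under these
assumptions and for large $N$, this proves the conjectured ordering of any
two fixed move-ahead rules. It also holds that IRP beats every fixed,
nontrivial, translation-invariant rule of bounded range other than its own
lazy versions.
\end{abstract}

\section{Introduction}

A cache with ranked objects must decide how far to promote an object when
it is queried. LRU promotes it to the first rank, and IRP by one rank.
Under the Independent Reference Model (IRM), both have closed-form
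invariants \cite{King71,Rivest76,Aven87}, and LRU has a simple asymptotic
formula for its hit probabilities \cite{Fagin77,Che02}.
Kesidis \cite{Kesidis17} compares the hit probabilities of several such
policies under Zipf popularity. One family in that comparison, $k$RP, is
only simulated. We take $k$RP to mean promotion by $k$ ranks.

When all objects are ranked, $k$RP is the move-ahead-$k$ rule for
self-organizing lists of Rivest \cite{Rivest76}, whose cost is the mean
rank of the queried object. The expectation that the stationary cost
increases with $k$ goes back to \cite{Rivest76,Bitner79,GMS81}; simulations
are reported in \cite{Tenenbaum78}. Apart from Rivest's comparison of the
two extreme rules, the proofs known to us require that all objects but one
be equally popular \cite{Lam84}. Rivest also conjectured that transposition
is the best of all memoryless rules. This fails in an example with six
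objects \cite{ANW82}.

The closest results concern $k=1$. Transposition has asymptotically optimal
logarithmic cost tails for two families of distributions \cite{GM05}, and
cost $(1+o(1))$ times the optimum under Zipf laws with exponent at most $2$
\cite{IQRS25}. Coester \cite{Coester26} showed that its cost is within $1$
of the optimum for every distribution. Mizgerd \cite{Mizgerd26} showed that
a bounded excess is reached in polynomial time. The last two results use
reversibility and the product-form invariant, which $k$RP lacks for $k>1$.

In this paper, we obtain limits rather than bounds, for Zipf and smooth
popularities. We show that, on the scale of $\sqrt N$ ranks, $k$RP behaves
like IRP with every popularity raised to the power $2/(k+1)$. This gives
closed-form limiting hit probabilities (Theorem \ref{thm:gauss}) and the
excess cost $(k+1)/4$ (Theorem \ref{thm:loss}). Promotions of random length
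are covered too, and for these a longer promotion can be better. We then
prove Rivest's conjecture for large $N$ within the translation-invariant
rules of bounded range (Theorem \ref{thm:local}). The results on cost
require $\alpha<1$ in the Zipf case, and we make no claim about either
conjecture for small $N$ or arbitrary popularities. We end by proving, for
large caches, an observation of \cite{Kesidis17} on the range of the $k$RP
hit probabilities.

Some of our tools are borrowed. Deducing local equilibrium from entropy
production follows \cite{GPV88}. Identifying the limit of a random
permutation from an exponential density with uniform marginals is familiar
from the Mallows model \cite{Starr09}. Popularity thresholds with a buffer
of exceptional objects are used in \cite{Mizgerd26}.

\section{Background}

\subsection{Markov model of rank progress}

Objects $n=1,\ldots,N$ are queried according to independent Poisson
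processes of rates $\lambda_1>\cdots>\lambda_N$. Let
$\Lambda=\sum_n\lambda_n$ and $p_n=\lambda_n/\Lambda$. Until Section
\ref{sec:entry} we use complete rankings, as in Section 2.6 of
\cite{Kesidis17}. The state is a permutation $r$, where $r(x)$ is the object
at rank $x$. Let $X_n$ be the rank of object $n$, and let
$a_x=\lambda_{r(x)}$. A cache of capacity $B$ holds $r(1),\ldots,r(B)$.

Let $J$ take values in $\{1,\ldots,k\}$, with $q_j=\P(J=j)$ and $q_k>0$.
Upon a query at rank $y$, an independent copy of $J$ is drawn and the
object moves to rank $\max(y-J,1)$. Each object it passes loses one rank.
Thus $k$RP is the case $J\equiv k$, and IRP is $J\equiv1$. The moves with
$J=k$ generate all permutations of the ranks, so the invariant is unique.
Define
\begin{equation}\label{tau}
\tau=\frac{\E[J(J+1)]}{2\,\E J},
\end{equation}
which is $(k+1)/2$ for $k$RP.

All expectations are stationary. By {\em balance for} a function $F$ of the
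state, we mean that the expected rate of change of $F$ is zero.

\subsection{Popularity}

We assume $\lambda_n=f(n/N)$ for a fixed $f$ of one of two kinds:
\begin{itemize}
\item[(Z)] $f(u)=u^{-\alpha}$ with $\alpha>0$;
\item[(S)] $f\in C^2[0,1]$, with $f>0$ and $f'<0$ on $[0,1]$.
\end{itemize}
We call the popularity {\em integrable} in case (S), and in case (Z) if
$\alpha<1$. Then $\Lambda\sim N\int_0^1f$. Let
\[
\delta_n=\frac{|f'(n/N)|}{Nf(n/N)},\qquad \sigma_n^2=\frac{\tau}{\delta_n},
\]
so that $\delta_n=\alpha/n$ in case (Z). Limits are as $N\to\infty$ with
$f$ and the rule fixed. Positive constants $c,C$ may depend on any fixed
parameter but not on $N$.

\subsection{Aggregate hit rates}

The hit probability of object $n$ is $h_n(B)=\P(X_n\le B)$. The aggregate
hit rate is $H(B)=\sum_np_nh_n(B)$, and its best possible value is
$H^*(B)=\sum_{n\le B}p_n$. The excess cost is
\[
\Loss=\sum_np_n(\E X_n-n)=\sum_B\big(H^*(B)-H(B)\big).
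\]
Say that $n$ is {\em misplaced at} $t$ if $n\le t<X_n$ or $X_n\le t<n$, and
let $\mathcal{M}_t$ be the set of such objects. The two kinds are equally
numerous, so
\begin{equation}\label{gap}
H^*(B)-H(B)=\E\sum_{n\in\mathcal{M}_B}|p_n-p_B|.
\end{equation}
Hence $\Loss=\sum_n\E L_n$, where
\begin{equation}\label{Ln}
L_n=\sum_{B:\,n\in\mathcal{M}_B}|p_n-p_B|
=\sum_{t:\,n\in\mathcal{M}_t}(p_t-p_{t+1})\,|X_n-t-1|.
\end{equation}

\section{Limiting hit probabilities}

Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:gauss}
Under (Z) or (S), rank progress with complete rankings satisfies
\[
\frac1N\sum_{n=1}^N\ \max_{1\le B\le N}
\left|h_n(B)-\Phi\Big(\frac{B-n}{\sigma_n}\Big)\right|\ \to\ 0.
\]
\end{theorem}

The proof uses two lemmas. The first shows that objects stray by about
$\sqrt N$ ranks. The second compares the invariant with a product form.

\subsection{Displacement of objects}

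Let $\ell_t=\sqrt t$ in case (Z) and $\ell_t=\sqrt N$ in case (S). Let
$\xi_{n,t}=|X_n-t|+1$.

\begin{lemma}\label{lem:mom}
Uniformly in $1\le t<N$,
\begin{equation}\label{mom1}
\E\sum_{n\in\mathcal{M}_t}\xi_{n,t}\le C\ell_t^2 .
\end{equation}
Also,
\begin{equation}\label{mom3}
\sum_n\E|X_n-n|^3=\sum_x\E|r(x)-x|^3\le CN^{5/2}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $t$ and write $\ell=\ell_t$. Call object $n$ {\em hot} if $n\le t$ and
{\em cold} otherwise. Call it {\em remote} if $|n-t|>\ell$ and
{\em marginal} otherwise. At most $3\ell$ objects are marginal. Remote
objects satisfy $|\lambda_n-\lambda_t|\ge\varepsilon\lambda_t$, where
$\varepsilon=c/\ell\le1$.

Let $\eta_x=\one\{r(x)\le t\}$, and pad the list with hot ranks $x\le0$ and
cold ranks $x>N$. Let $\kappa$ be a constant multiple of $\ell$ with
$\kappa\ge1000k$ and $\varepsilon\kappa\ge8k$. For $s\in\{1,2\}$ and
$x\in\Z$, define
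\[
U_x=\kappa+\sum_{z\ge x}\eta_z,\qquad
V_x=\kappa+\sum_{z<x}(1-\eta_z),\qquad
\gamma_x=(U_xV_x)^s .
\]
Since $U_x-V_x=t+1-x$, we have $\gamma_x=g_x(c_x)$ for a deterministic
function $g_x$, where $c_x$ counts the cold objects ahead of rank $x$.

For $1\le x<N$, the first $x$ ranks hold $c_x+1-\eta_x$ cold objects. This
number changes only upon a query at some $y\in(x,x+J]$, when it becomes
$c_x+1-\eta_y$. Balance for the function of this number whose increments
are $g_x$ gives
\begin{equation}\label{flux}
\sum_jq_j\,\E\sum_{y=x+1}^{\min(x+j,N)}\gamma_x\,a_y(\eta_x-\eta_y)=0 .
\end{equation}
Let $\mathcal{G}$ and $\mathcal{B}$ be the sets of ranks of the remote and
the marginal objects of $\mathcal{M}_t$. We have
$a_y(\eta_x-\eta_y)=\lambda_t(\eta_x-\eta_y)-|a_y-\lambda_t||\eta_x-\eta_y|$.
So summing (\ref{flux}) over $x$ gives $\sum_jq_j\E S_j\ge0$, where
\[
S_j=\sum_{x,y\in\Z:\ 0<y-x\le j}\gamma_x
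\big(\eta_x-\eta_y-\varepsilon\one\{y\in\mathcal{G}\}|\eta_x-\eta_y|\big).
\]
The pairs involving padded ranks could be added because they have
$\eta_x\ge\eta_y$.

Let $\omega_x=\eta_x-\one\{x\le t\}$, which is nonzero only at misplaced
objects. Summing by parts, the terms of $S_j$ without $\varepsilon$ add up to
\begin{equation}\label{parts}
\sum_{d=1}^j\ \sum_{t-d<x\le t}\gamma_x
+\sum_y\sum_{d=1}^j(j+1-d)\,\omega_y(\gamma_{y-d+1}-\gamma_{y-d}).
\end{equation}
Put $K_j=j(j+1)/2$ and $D=U_{t+1}=V_{t+1}$. Both $U$ and $V$ vary by at
most $0.1\%$ over $k$ ranks, so the first sum is at most $1.1K_jD^{2s}$.

For a misplaced object at rank $y$, let $(m_y,M_y)=(U_y,V_y)$ if it is hot
and $(V_y,U_y)$ if it is cold. Write $\xi_y=|y-t|+1$. Then
\[
\kappa\le m_y\le D\le M_y,\qquad \xi_y\le M_y\le D+\xi_y .
\]
For $z=y-d$, the quantity $\omega_y(\gamma_{z+1}-\gamma_z)$ is within $1\%$
of $-s\gamma_y/m_y$ if $\eta_z=\eta_y$, and within $1\%$ of $s\gamma_y/M_y$
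otherwise. In the latter case, if $y\in\mathcal{G}$, then $S_j$ also
contains $-\varepsilon\gamma_z\le-7k\gamma_y/\kappa$. The two terms for this
$z$ then total at most $-(j+1-d)s\gamma_y/m_y$. Therefore
\[
\frac{S_j}{K_j}\le1.1D^{2s}-0.9Z+4D^s\sum_{y\in\mathcal{B}}M_y^{s-1},
\qquad Z=\sum_{y\in\mathcal{G}}s\,m_y^{s-1}M_y^s .
\]
The values of $m_y$ are $\kappa+1,\ldots,D$ for the hot misplaced objects
and $\kappa,\ldots,D-1$ for the cold ones. So $sm_y^{s-1}$ sums to
$2(D^s-\kappa^s)$ over $\mathcal{G}\cup\mathcal{B}$, and
$Z\ge2D^{2s}-C\ell D^{2s-1}$. Applying this to $0.7Z$, and then Young's and
the Cauchy--Schwarz inequalities,
\begin{align*}
\frac{S_j}{K_j}
&\le-0.2Z-0.3D^{2s}+C\ell D^{2s-1}+4(s-1)D^2\sum_{y\in\mathcal{B}}\xi_y\\
&\le-0.2Z+C\ell^{2s}+C(s-1)\,\ell\sum_{y\in\mathcal{B}}\xi_y^2 .
\end{align*}
Since $Z\ge\kappa^{s-1}\sum_{\mathcal{G}}\xi_y^s$, taking expectations gives
\begin{equation}\label{remote}
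\E\sum_{y\in\mathcal{G}}\xi_y\le C\ell^2,\qquad
\E\sum_{y\in\mathcal{G}}\xi_y^2\le C\ell^3+C\,\E\sum_{y\in\mathcal{B}}\xi_y^2 .
\end{equation}

For a marginal $n\in\mathcal{M}_t$, let $t'=t+\lceil3\ell\rceil$ if $n$ is
hot and $t'=t-\lceil3\ell\rceil$ if it is cold. Either
$\xi_{n,t}\le\lceil3\ell\rceil+1$, or $n$ is remote and misplaced at $t'$
with $\xi_{n,t}=\lceil3\ell\rceil+\xi_{n,t'}$. So the first bound of
(\ref{remote}), at three thresholds, gives (\ref{mom1}).

Object $n$ is misplaced at $|X_n-n|$ thresholds, at which $\xi_{n,t}$ takes
distinct integer values between $1$ and $|X_n-n|+1$. Summing (\ref{mom1})
over $t$ thus gives $\sum_n\E(X_n-n)^2\le CN^2$. Each object is marginal at
$O(\sqrt N)$ thresholds, so $\E\sum_{\mathcal{B}}\xi_y^2$ sums over $t$ to
$O(N^{5/2})$. Summing the second bound of (\ref{remote}) over $t$ now gives
(\ref{mom3}).
\end{proof}

\subsection{An approximate product form}

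Zipf rates are unbounded, so we stop distinguishing among the most popular
objects. Fix $\theta\in(0,1/4)$. For an integer $m\in[\theta N,2\theta N]$,
let $w(x)=\max(r(x),m)$, and let $\bar\pi$ be the stationary law of the word
$w$. We do not need $w$ to be Markov. With $\beta=1/\tau$, define
\[
\nu(w)=\prod_{x=1}^N\lambda_{w(x)}^{-\beta x},\qquad
\varphi=\sqrt{\bar\pi/\nu}.
\]
Let $T_{y,j}$ be the promotion by $j$ from rank $y$, and let $T_y=T_{y,k}$.

\begin{lemma}\label{lem:dir}
One can choose $m=m_N$ so that
\[
\Dir:=\sum_{y=1}^N\sum_w\nu(w)\big(\varphi(T_yw)-\varphi(w)\big)^2\ \to\ 0 .
\]
\end{lemma}

\begin{proof}
Let $\ta_y=\lambda_{w(y)}\in[f(1),f(\theta)]$ and
$R_{y,j}=\varphi(T_{y,j}w)^2/\varphi(w)^2$. Let $\hat a_y=a_y$ if $r(x)>m$
for some $x\in[y-k,y]$. Otherwise $R_{y,j}=1$, and we let $\hat a_y=\ta_y$.
Balance for $\log\varphi(w)$ reads
$\sum_{y,j}q_j\E[\hat a_y\log R_{y,j}]=0$.

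The function $I(a,b)=a\log(a/b)-a+b$ is at least $(\sqrt a-\sqrt b)^2$, so
\[
\ta(\sqrt R-1)^2\le2I(\hat a,\ta R)+2I(\hat a,\ta)
=-2\hat a\log R+2\ta(R-1)+4I(\hat a,\ta).
\]
Summing and taking expectations,
\begin{equation}\label{entropy}
q_kf(1)\,\Dir\le2\sum_jq_jW_j+4\,\E\sum_yI(\hat a_y,\ta_y),
\end{equation}
where $W_j=\E\sum_y\ta_y(R_{y,j}-1)$.

{\em The choice of $m$.}
A term $I(\hat a_y,\ta_y)$ is nonzero only if $i=r(y)<m<n=r(x)$ for some $x$
with $0<y-x\le k$. If $i\ge\theta N/2$, the term is at most $C(n-i)^2/N^2$,
and it occurs for at most $n-i$ values of $m$. By (\ref{mom3}), these terms
contribute $O(N^{-1/2})$ on average over $m$.

If $i<\theta N/2$, the term is at most $C\lambda_i\log N$. Objects $i$ and
$n$ overtake each other equally often, so
\[
q_k\lambda_i\,\P(0<X_i-X_n\le k)\le\lambda_n\,\P(0<X_n-X_i\le k).
\]
By (\ref{mom3}), the right side sums to $O(N^{-1/2})$ over $i<\theta N/2$
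and $n>\theta N$. So we can choose $m$ such that the last term of
(\ref{entropy}) is $o(1)$.

{\em Expansion of $W_j$.}
Let $b_x=\log\ta_x$. Changing variables from $w$ to $T_{y,j}w$, and writing
$x(y)=\max(y-j,1)$,
\[
W_j=\E\sum_y\bigg[\ta_{x(y)}
\exp\Big(\beta\sum_{z=x(y)+1}^y(b_z-b_{x(y)})\Big)-\ta_y\bigg].
\]
The $b_x$ are bounded and $|b_x-b_z|\le C|r(x)-r(z)|/N$. So, for fixed $d$,
(\ref{mom3}) and H\"older's inequality give
\begin{equation}\label{third}
\sum_x\E|b_{x+d}-b_x|^3=O(N^{-1/2}),\qquad
v_d:=\sum_x\E\,\ta_x(b_{x+d}-b_x)^2=O(1).
\end{equation}
Also by (\ref{mom3}), $\E|\ta_x-\lambda_m|\to0$ for $x\le k$, and
$\E|\ta_x-\lambda_N|\to0$ for $x>N-k$. Thus, with $\Delta_d=b_{x+d}-b_x$,
\[
W_j=j(\lambda_m-\lambda_N)
+\E\sum_{x\le N-j}\ta_x\big(e^{\beta(\Delta_1+\cdots+\Delta_j)}-1\big)+o(1).
\]
Expand the exponential to second order, and use
\begin{align*}
\ta_x\Delta_d&=\ta_{x+d}-\ta_x-\tfrac12\ta_x\Delta_d^2+O(|\Delta_d|^3),\\
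\Big(\sum_d\Delta_d\Big)^2&=j\sum_d\Delta_d^2-\sum_{d<d'}(\Delta_{d'}-\Delta_d)^2 .
\end{align*}
The differences $\ta_{x+d}-\ta_x$ telescope, and the cubic errors vanish by
(\ref{third}). We get
\begin{equation}\label{Wj}
\begin{split}
W_j={}&(j-\beta K_j)(\lambda_m-\lambda_N)-\frac\beta2\sum_{d=1}^jv_d\\
&+\frac{\beta^2}2\Big(j\sum_{d=1}^jv_d-\sum_{1\le d<d'\le j}v_{d'-d}\Big)+o(1).
\end{split}
\end{equation}
In particular, $\Dir=O(1)$.

{\em The $v_d$ agree.}
Let $g_y^2=\sum_w\big(\sqrt{\bar\pi(T_yw)}-\sqrt{\bar\pi(w)}\big)^2$. The
ratio $\nu(T_yw)/\nu(w)$ is bounded, and differs from $1$ by
$O(\max_{d\le k}|b_y-b_{y-d}|)$. Hence $\sum_yg_y^2\le C\Dir+C=O(1)$.

Let $F_{x,d}(w)=\ta_x(b_{x+d}-b_x)^2$. For $y=x+d+k$ we have
$F_{x,d+1}(T_yw)=F_{x,d}(w)$, so by Cauchy--Schwarz
\[
|\E F_{x,d+1}-\E F_{x,d}|\le g_y\big(2\E F_{x,d+1}^2+2\E F_{x,d}^2\big)^{1/2}.
\]
By (\ref{third}), $\sum_x\E F_{x,d}^2=O(N^{-1/2})$. Summing over $x$ gives
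$v_{d+1}-v_d=O(N^{-1/4})$; the boundedly many terms with $y>N$ obey the same
bound. So (\ref{Wj}) factors as
\[
W_j=(j-\beta K_j)\big(\lambda_m-\lambda_N-\tfrac12\beta v_1\big)+o(1).
\]
By (\ref{tau}), $\sum_jq_j(j-\beta K_j)=0$. Now (\ref{entropy}) gives
$\Dir\to0$.
\end{proof}

\subsection{Identification of the limit}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
{\em Rescaling.}
Let $\mathcal{N}$ be the set of integers in $(3\theta N,(1-\theta)N)$. Pick
$n\in\mathcal{N}$ uniformly and independently of $r$, and write
$\sigma=\sigma_n$, which is of order $\sqrt N$. For any deterministic sets
$S=S_N$ of objects, let $\mu_N^S$ be the measure with mass $1/\sigma$ at each
of the points
\[
(u,z)=\Big(\frac{i-n}{\sigma},\frac{X_i-n}{\sigma}\Big),\qquad i\in S.
\]
Write $\mu_N$ when $S$ contains all objects. These measures are bounded on
compact sets. So along a subsequence of any given subsequence,
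$(\mu_N,\mu_N^S)$ converges in law, in the vague topology, to some
$(\mu,\mu^S)$.

By (\ref{mom3}), $\E\int|z-u|^3d\mu_N$ is bounded over any unit strip in $u$
or in $z$. Also the expected mass of $\{uz\le0,\ |z-u|>A\}$ is $O(A^{-2})$.
So no mass escapes from these regions, and the following pass to the limit.
\begin{itemize}
\item[(a)] Both marginals of $\mu$ are Lebesgue measure, and
$\E\int_{0\le u\le1}|z-u|^3d\mu$ is finite.
\item[(b)] $\mu\{u\le0<z\}=\mu\{z\le0<u\}$.
\item[(c)] Define $M$ by $M(0)=0$ and
$M(z_2)-M(z_1)=\int_{z_1<z\le z_2}u\,d\mu$. Then $M$ is continuous, and the
corresponding $M_N$ converge to it locally uniformly, jointly in law with
the measures.
\end{itemize}
Since $n$ is uniform and $\sigma_{n+1}-\sigma_n=O(N^{-1/2})$, the law of
$\mu$ is invariant under translations along the diagonal.

{\em Repeated promotion of one object.}
Fix $h>0$ and a continuous $g\ge0$ of compact support in the plane. Let
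$\Psi\ge0$ be a bounded Lipschitz function of finitely many integrals of
compactly supported Lipschitz functions against the two measures. Choose $A$
so that $|z|+h+1<A$ on the support of $g$, and let
\[
Q_N=\sigma^{-3}\sum_{|x-n|\le A\sigma}(w(x)-n)^2 .
\]
This has bounded mean, and is unchanged by rearrangements within the window
$|x-n|\le A\sigma$. Let $\chi$ be a continuous cutoff function of compact
support. On $\{\chi(Q_N)>0\}$ we have $w=r$ in the window for large $N$.

For $i>m$, let $P_i$ promote object $i$ by $k$ ranks, and let
$e_i=\sum_w\nu(w)(\varphi(P_iw)-\varphi(w))^2$. Then $\sum_ie_i\le\Dir$. Put
$j=\lfloor h\sigma/k\rfloor$. Consider the words $w$ with $\chi(Q_N)>0$ for
which object $i$ lies in the support of $g$ after $j$ promotions. Let
$(u,z)$ be its point before them. For these words, the ratios
$\nu(P_i^lw)/\nu(w)$ with $l\le j$ are bounded above and below. Moreover, by
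Taylor's theorem and $\beta\delta_n=\sigma^{-2}$,
\[
\Theta:=\log\frac{\nu(P_i^jw)}{\nu(w)}
=\beta\sum_{x=X_i-jk}^{X_i-1}\log\frac{\lambda_i}{\lambda_{w(x)}}
=M_N(z)-M_N(z-h)-uh+o(1)
\]
uniformly. Each $P_i^l$ is injective on these words. Telescoping and applying
Cauchy--Schwarz, the sum over them of
$\nu(w)(\varphi(P_i^jw)-\varphi(w))^2$ is at most $Cj^2e_i$. A second
application gives
\[
\sum_w\big|\bar\pi(P_i^jw)-e^{\Theta}\bar\pi(w)\big|\le Cj\sqrt{e_i}.
\]
Sum over $i$ with weight $1/\sigma$ and average over $n$. The total error is
at most $CN^{-1/2}\sum_i\sqrt{e_i}\le C\sqrt{\Dir}$, which vanishes by Lemma
\ref{lem:dir}. Also $P_i^j$ changes $\Psi$ by $o(1)$. So the change of
variables $w\mapsto P_i^jw$ yields
\begin{multline*}
\E\Big[\chi(Q_N)\Psi\int g\,d\mu_N^S\Big]\\
=\E\Big[\chi(Q_N)\Psi\int g(u,z-h)\,e^{M_N(z)-M_N(z-h)-uh}\,d\mu_N^S\Big]+o(1).
\end{multline*}
Pass to the limit along a subsequence on which $Q_N$ converges jointly, and
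let $\chi\uparrow1$. Since $\Psi$, $g$ and $h$ are arbitrary, the measure
$e^{M(z)-uz}\mu^S(du,dz)$ is almost surely invariant under translations in
$z$. That is,
\begin{equation}\label{expform}
\mu^S(du,dz)=e^{uz-M(z)}\,\varpi^S(du)\,dz
\end{equation}
for some random measure $\varpi^S$.

{\em The function $M$ is quadratic.}
By (a) and (\ref{expform}) for the set of all objects, $\mu$ has density
$\rho(u,z)=e^{uz-M(z)-G(u)}$, where
\[
e^{G(u)}=\int e^{uz-M(z)}dz,\qquad e^{M(z)}=\int e^{uz-G(u)}du .
\]
These Laplace transforms are finite almost everywhere, hence everywhere. So
$G$ and $M$ are smooth and convex, with $M'(z)=\int u\rho\,du$ and
$G'(u)=\int z\rho\,dz$.

Suppose $F(\mu,u,z)$ is unchanged when $\mu$ and $(u,z)$ are translated
together along the diagonal. Cutting the plane into unit squares and using
the invariance of the law of $\mu$,
\[
\langle F\rangle:=\E\int_{0\le u\le1}F\,d\mu=\E\int_{0\le z\le1}F\,d\mu
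\]
for nonnegative or integrable $F$. Four such functions are
\begin{align*}
F_1&=M'(z)-z,& F_3&=u-M'(z)=\partial_z\log\rho,\\
F_2&=G'(u)-u,& F_4&=z-G'(u)=\partial_u\log\rho .
\end{align*}
By (a) and Jensen's inequality, each $\langle F_l^2\rangle$ is finite.

Now $\int F_3\rho\,du=0$ by the formula for $M'$. Also $\int F_3\rho\,dz=0$,
because $\rho(u,\cdot)$ is a log-concave density. The same two integrals
vanish for $F_4$. Hence $\langle(F_3+F_4)(F_1+F_2)\rangle=0$. But
$F_3+F_4=-(F_1+F_2)$, so $F_1(z)+F_2(u)=0$ identically, and $M'(z)-z$ is a
possibly random constant $c_0$. Then $\rho(u,\cdot)$ is the normal density
with mean $u-c_0$ and variance $1$, and (b) forces $c_0=0$.

{\em Individual objects.}
By (\ref{expform}), $z-u$ is standard normal given $u$ under $\mu^S$ as well.
Let $\psi$ be Lipschitz, constant near each of $\pm\infty$, and of mean zero
under $\Phi$. Then $\E\int_{0\le u\le1}\psi(z-u)\,d\mu_N^S\to0$. For
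$S\subset\mathcal{N}$, this says
\[
\frac1N\sum_{i\in S}\E\,\psi\Big(\frac{X_i-i}{\sigma_i}\Big)\to0 .
\]
Take for $S$ the objects with positive terms, and then those with negative
terms. This shows that the average over $\mathcal{N}$ of the absolute values
of the terms tends to zero. Finitely many such $\psi$ control the uniform
distance to $\Phi$ to any given accuracy. Letting $\theta\downarrow0$
completes the proof.
\end{proof}

\section{Aggregate hit rates and the ordering in $k$}

\begin{theorem}\label{thm:loss}
For integrable popularity and $0\le a<b\le1$,
\[
\sum_{aN<B\le bN}\Big(H^*(B)-H(B)-\frac\tau2\,p_B\Big)\to0 .
\]
In particular $\Loss\to\tau/2$, which is $(k+1)/4$ for $k$RP.
\end{theorem}

\begin{proof}
Fix a small $\theta>0$ and let $d_n=|X_n-n|$. For $n>\theta N$,
\[
L_n=\tfrac12p_n\delta_nd_n^2+O\big(d_n/N^2+d_n^3/N^3\big).
\]
This is Taylor's theorem if $X_n\ge\theta N/2$. Otherwise $L_n\le1$ and
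$d_n\ge\theta N/2$, so it holds trivially. By (\ref{mom3}), the expected
errors sum to $O(N^{-1/2})$, and $d_n^2/\sigma_n^2$ is uniformly integrable
on average over $n>\theta N$. Theorem \ref{thm:gauss} therefore gives
\[
\sum_{n>\theta N}\big|\E L_n-\tfrac\tau2p_n\big|\to0 .
\]
For the other objects, use the second form of (\ref{Ln}), the bound
(\ref{mom1}), and $(p_t-p_{t+1})\ell_t^2\le Cp_t$:
\[
\sum_{n\le\theta N}\E L_n\le C\sum_{t\le2\theta N}p_t
+Np_{\lceil2\theta N\rceil}\sum_{n\le\theta N}\P(X_n>2\theta N).
\]
Here $C$ does not depend on $\theta$. The last term vanishes by (\ref{mom3}).
The limit of the first tends to zero with $\theta$, since $f$ is integrable.

Finally, restrict the sum over $B$ in (\ref{Ln}) to $(aN,bN]$, as
(\ref{gap}) requires. This turns $L_n$ into $L_n\one\{aN<n\le bN\}$, unless
$n$ and $X_n$ lie on either side of an endpoint. By (\ref{mom3}), the
expected number of such objects is $o(N)$. By H\"older's inequality and
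(\ref{mom3}), those with $n>\theta N$ contribute $o(1)$.
\end{proof}

One slot of an optimal cache is worth $p_B$. So, on average over capacities,
$k$RP gives up the equivalent of $(k+1)/4$ slots, whatever the profile $f$.

\begin{corollary}
For integrable popularity and fixed $k<k'$, the stationary cost of $k$RP is
strictly less than that of $k'$RP for all sufficiently large $N$.
\end{corollary}

This ordering does not extend to random promotions. Let $J$ be $10$ with
probability $1/10$ and $1$ otherwise, and let $J'=\max(J,2)$. Then
$\tau=64/19$ and $\tau'=41/14<\tau$. So the rule with the longer promotions
has the lower cost for large $N$.

\section{Generalization to arbitrary local rearrangements}

A {\em local rule} is given by a random permutation $\Gamma$ of $\Z$ that
fixes every point outside $[-k,k]$. Upon a query at rank $y\in(k,N-k]$, an
independent copy of $\Gamma$ is drawn, and the object at each rank $y+e$
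moves to rank $y+\Gamma(e)$. A query at one of the other $2k$ ranks may
permute the ranks within distance $k$ of it in any way. The chain need not be
irreducible, and we allow any of its invariants.

Let $D_e=\Gamma(e)-e$, $d_e=\E D_e$ and $V=\E\sum_eD_e^2$. We assume that the
rule is nontrivial, meaning $V>0$. Define $\tau=V/(2|d_0|)$ if $d_0<0$, and
$\tau=\infty$ otherwise. This agrees with (\ref{tau}) for rank progress.

\begin{theorem}\label{thm:local}
For integrable popularity, every nontrivial local rule has
$\liminf\Loss\ge\tau/2$. Moreover, $\tau>1$ unless $\Gamma$ is almost surely
the identity or the exchange of $0$ and $-1$. So any other such rule has
strictly greater cost than IRP for all sufficiently large $N$.
\end{theorem}

\begin{proof}
The integers $D_e$ sum to zero, so $\sum_eD_e^2\ge D_0^2+|D_0|\ge-2D_0$.
Equality holds only for the two stated permutations. This proves the second
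claim. The third then follows from the first and Theorem \ref{thm:loss}.

For the first claim, we may pass to a subsequence on which $\Loss$ has a
finite limit. Let $\zeta_x=(x-r(x))/\sqrt N$. Since $p_t-p_{t+1}\ge c/N^2$,
(\ref{Ln}) gives $\sum_x\E\zeta_x^2=O(N)$. It also gives $L_n\ge c\lambda_n$
when $n\le\theta N/2$ and $X_n\ge\theta N$. So, for each $\theta>0$,
\begin{equation}\label{linear}
\sum_{y\ge\theta N}\E\,\Big|a_y-\lambda_y-|f'(y/N)|\frac{\zeta_y}{\sqrt N}\Big|=O(1).
\end{equation}
Pick a rank $y$ uniformly. Along a further subsequence,
$(y/N,(\zeta_{y+e})_{e\in\Z})$ converges in law to some $(Y,(Z_e)_{e\in\Z})$.
Given $Y$, the sequence $Z$ is stationary and square integrable. Let
$R(e)=\E[Z_0Z_e\mid Y]$. The statements below hold for almost every $Y$.

{\em One object.}
Let $\omega$ and $\psi$ be smooth, with compact supports in $(0,1)$ and
$\mathbb{R}$. Balance for $\sum_x\omega(r(x)/N)\psi(\zeta_x)$ gives
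\[
\E\sum_{y,e}a_y\,\omega\Big(\frac{r(y+e)}N\Big)
\Big[\frac{d_e}{\sqrt N}\psi'(\zeta_{y+e})
+\frac{\E D_e^2}{2N}\psi''(\zeta_{y+e})\Big]=o(1).
\]
Replace $a_y$ by its expansion in (\ref{linear}), at a cost of $O(N^{-1/2})$.
The terms containing $\lambda_y\psi'$ also total $O(N^{-1/2})$, because
$\sum_ed_e\lambda_{x-e}=O(1/N)$. Since $\omega$ is arbitrary, the remaining
terms give
\[
|f'(Y)|\sum_ed_e\,\E[Z_0\psi'(Z_e)\mid Y]+\tfrac12Vf(Y)\,\E[\psi''(Z_0)\mid Y]=0 .
\]
Let $\psi(z)$ tend to $z^2/2$ with $|\psi'(z)|\le C|z|$ and $|\psi''|\le C$.
Then
\begin{equation}\label{virial}
\sum_ed_eR(e)=-\frac{Vf(Y)}{2|f'(Y)|}.
\end{equation}

{\em Two objects.}
For $z\ne0$ and bounded Lipschitz $\chi$, apply balance to
$N^{-1}\sum_x\omega(x/N)\chi(\zeta_x)\chi(\zeta_{x+z})$. By (\ref{linear}),
all the rates involved equal $f(Y)$ in the limit. Letting $\chi$ tend to the
identity gives $\sum_{z'}Q(z,z')(R(z')-R(z))=0$, where, for distinct nonzero
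$z$ and $z'$,
\[
Q(z,z')=\E\,\#\{e:\ \Gamma^{-1}(e+z)-\Gamma^{-1}(e)=z'\}.
\]
These rates are bounded and of bounded range. The total rates into and out of
each state agree, because $\Gamma$ permutes pairs. For large $|z|$ they are
the rates of a symmetric random walk with steps $\pm D_e$.

Let $\phi(z)=\phi_0(z/A)$, where $\phi_0\ge0$ is smooth, compactly supported
and equal to $1$ near $0$. Since $|R|\le R(0)$,
\begin{align*}
\sum_{z,z'}\phi(z)Q(z,z')\big(R(z')-R(z)\big)^2
&=\sum_{z'}R(z')^2\sum_zQ(z,z')\big(\phi(z)-\phi(z')\big)\\
&=O(1/A).
\end{align*}
So $R(z)=R(z')$ whenever $Q(z,z')>0$.

Let $g$ be the greatest common divisor of the possible values of the $D_e$.
From any $z>0$, some transition increases $z$: take $e+z$ to be the leftmost
point moved by $\Gamma$. Transitions preserve $z$ modulo $g$, and large
congruent values communicate. So $R$ is constant on the positive part of each
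residue class, and likewise on the negative part.

By the mean ergodic theorem, the averages of $Z$ along the class of $e$ have
the same limit $\bar Z_e$ in either direction. Hence
$R(e)=\E[Z_0\bar Z_e\mid Y]$ for all $e\ne0$. On the class of $0$, this value
is $R_\infty=\E[\bar Z_0^2\mid Y]\in[0,R(0)]$. Since $\Gamma$ preserves each
class, the $d_e$ sum to zero on each class. So the left side of
(\ref{virial}) equals $d_0(R(0)-R_\infty)$. It follows that $d_0<0$ and
$R(0)\ge\tau f(Y)/|f'(Y)|$.

Finally, by (\ref{Ln}) and Fatou's lemma,
\[
\lim\Loss\ \ge\ \frac{\E\big[|f'(Y)|Z_0^2\big]}{2\int_0^1f}\ \ge\ \frac\tau2 .
\qedhere
\]
\end{proof}

\section{Discussion: Cache entry at the lowest rank}\label{sec:entry}

In the $k$RP simulations of \cite{Kesidis17}, only the $B$ cached objects are
ranked, and a missed object replaces $r(B)$. The range
$\max_nh_n-\min_nh_n$ was observed there to be larger than under LRU.
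Theorem \ref{thm:gauss} does not cover this variant, and we have not found
the shape of its hit probabilities near $n=B$. However, the identity
(\ref{flux}) is enough to prove the observation for large caches.

\begin{proposition}
For integrable popularity, fixed $k$ and $B/N\to b\in(0,1)$, this variant
satisfies
\[
\sum_{n\le B}(1-h_n)=\sum_{n>B}h_n=O(N^{3/4}).
\]
So its range tends to $1$, while that of LRU stays bounded away from $1$.
\end{proposition}

\begin{proof}
Use the notation of Lemma \ref{lem:mom} with $t=B$, and take $\gamma_x=c_x$.
Misses do not affect the first $B-1$ ranks, so (\ref{flux}) holds with $B$ in
place of $N$. Sum it over $x<B$. In $\sum c_x(\eta_x-\eta_y)$, the
coefficient of $\eta_y$ is at most
$\sum_{d=1}^k(c_y-c_{y-d})-kc_B\one\{y=B\}$. Hence
\[
k\,\E[c_B\eta_B]\le\E\sum_{0<y-x\le k}(1-\eta_x)\eta_y
\big(k-\varepsilon c_x\one\{r(y)\mbox{ is remote}\}\big).
\]
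A term is positive only if $r(y)$ is marginal or $r(x)$ is among the first
$\lceil k/\varepsilon\rceil$ cold objects. So $\E[c_B\eta_B]=O(\sqrt N)$.

Only misses change the number of cold objects in the cache. The analogue of
(\ref{flux}) at $x=B$ is therefore
\[
\E\Big[c_B\sum_{n\notin r}\lambda_n\big(\eta_B-\one\{n\le B\}\big)\Big]=0 .
\]
If $A$ hot objects are uncached, then $c_B\ge A-1$. Thus
$f(1)\E[A(A-1)]\le\Lambda\E[c_B\eta_B]=O(N^{3/2})$, which gives
$\E A=O(N^{3/4})$.

Under LRU, an object is cached if it was the subject of one of the last $B$
queries. So the LRU range is at most $(1-p_N)^B$, whose limit is less than
$1$.
\end{proof}

\section{Summary}

For complete rankings under the IRM, with Zipf or smooth popularity, we
showed that bounded rank progress has Gaussian limiting hit probabilities for
all but a vanishing fraction of the objects. The rule enters only through
$\tau=\E[J(J+1)]/(2\E J)$. For integrable popularity, the excess cost
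converges to $\tau/2$. For large $N$, this orders any two fixed $k$RP rules,
and a matching lower bound shows that IRP and its lazy versions are the best
nontrivial local rules. With entry at the lowest rank and capacity
proportional to $N$, the range of the $k$RP hit probabilities eventually
exceeds that of LRU.

\end{document}
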